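\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\PBR}{\operatorname{PBR}}
\newcommand{\sign}{\operatorname{sign}}

\title{Game Transformations That Translate Mixed Strategies:\\
A Rigidity Criterion for Best Responses\\ and Undecidability for Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when two finite normal-form games are strategically equivalent if no correspondence between their strategies is given. Each player may translate her mixed strategies by an arbitrary relation, and the games may differ in size. We first show that it is undecidable whether some translation preserves the Nash equilibria of two given three-player games. This holds for games of one fixed size, and also if translations must be smooth bijections.

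We then turn to best responses, in games with $N\ge3$ players who each have the same number $m\ge3$ of pure strategies. Call such a game \emph{rigid} if every bijective translation to another finite game that preserves best responses comes from renaming strategies, reweighting them, and applying a positive affine transformation. Under explicit regularity conditions, which almost all of these games satisfy, we prove:
\begin{enumerate}
\item[(i)] All translations that preserve best responses are projective maps if and only if no two mixed strategies of a player are interchangeable.
\item[(ii)] If, in addition, the graph of each player's two-way ties is $2$-connected, then the game is rigid. Outside a null set, these two conditions are also necessary.
\end{enumerate}
With independent standard Gaussian payoffs, the game is rigid with probability $1-O(\exp(-\gamma m^{N-2}))$ for a constant $\gamma>0$. With the same probability it lies in an efficiently recognizable class whose rational members can be tested for bijective best-response equivalence with any other game in polynomial time. For two players, in contrast, each size has only finitely many equivalence classes.
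\end{abstract}

\section{Introduction}

\subsection{Motivation}

An agent that recognizes a new game as equivalent to a familiar one can reuse what it knows about the familiar game. An algorithm that finds an equivalent game of a simpler kind can solve that game instead. The usual tool for both purposes is the positive affine transformation (PAT). It multiplies a player's payoffs by a positive number and adds terms that depend only on her opponents' strategies \citep{MV78,MU04}.

\citet{TC24} asked whether there are other such tools. They proved that a transformation which preserves the Nash equilibria, or the best responses, of every game must be a PAT, subject to two restrictions. The transformation has to be \emph{separable}, meaning that each new payoff is a function of the corresponding old payoff alone. It also has to leave the strategy sets as they are. They note that transformations which change the game structure may be impossible to analyze except case by case, and they suggest studying subclasses that contain most games.

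Fixing the strategy sets is a stronger assumption than it may seem. It requires every lottery to play the same strategic role in both games. An agent that wants to reuse a precedent needs much less. It is enough for each player to have a dictionary between her mixed strategies in the two games, such that optimal play corresponds to optimal play. The dictionary does not have to be linear or continuous, and it does not have to send pure strategies to pure strategies. We call a tuple of such dictionaries a \emph{translation}.

A translation that preserves best responses sees the mixed strategies only as abstract points, together with the relation ``is a best response to''. With two players, this leaves a finite amount of information. Our main result shows that with three or more players it typically leaves almost everything. In most large games with equally many strategies per player, the abstract relation determines the probabilities up to one weight per pure strategy. Given those weights, it determines the payoffs up to a PAT.

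\subsection{Overview}

Section~\ref{sec:games} defines translations. Section~\ref{sec:dec} shows that equivalence of Nash equilibrium sets under translation is undecidable for three players (Theorem~\ref{thm:undec}). Section~\ref{sec:prelim} introduces the transformations and conditions that appear in our classification, and Section~\ref{sec:disc} discusses its restrictions.

Section~\ref{sec:main} treats games with $N\ge3$ players and $m\ge3$ strategies each. Outside a null set, it characterizes the games whose only bijective best-response-preserving translations are the \emph{standard} ones, composed of renaming, reweighting and a PAT (Theorem~\ref{thm:main}). A Gaussian game has this property with probability tending to one as $m+N\to\infty$ (Theorem~\ref{thm:random}). These statements concern one game at a time. They therefore apply to every procedure for transforming games, whether or not it is separable or defined on all games. Section~\ref{sec:lit} covers further related work.

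As an illustration, take any $3\times3\times3$ game and double the payoffs of players 1 and 3 in all outcomes where player~2 uses her first strategy. In general this is not a PAT, and it changes the best-response sets. But the strategy $(\frac13,\frac13,\frac13)$ of player~2 now gives the others exactly the incentives that $(\frac12,\frac14,\frac14)$ gave them before. The map
\[
(x_1,x_2,x_3)\mapsto \frac{(2x_1,x_2,x_3)}{2x_1+x_2+x_3}
\]
translates all best responses of the new game into those of the old one. This is a reweighting. For games that meet our criterion, a bijective translation can do nothing beyond this and renaming.

The classification is proved in Section~\ref{sec:main}. The proofs concerning undecidability, random games and algorithms are in the appendix.

\section{Normal-Form Games and Translations}
\label{sec:games}

We write $[n]=\{1,\dots,n\}$, and $|v|$ for the sum of the coordinates of a vector $v$. A game $G$ has $N\ge2$ players. Player $i$ has a finite set $S_i=[m_i]$ of pure strategies, a simplex $\Delta_i\subset\R^{m_i}$ of mixed strategies, and a utility function $u_i$. We identify a pure strategy $k$ with the unit vector $e_k$, and we regard $u_i$ as a multilinear form on $\R^{m_1}\times\dots\times\R^{m_N}$. A strategy or profile is \emph{completely mixed} if all its coordinates are positive. Unless stated otherwise, topological notions for subsets of a simplex are relative to that simplex. In computational statements, games are given by tables of rational payoffs.

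For a profile $s_{-i}$ of the opponents, $\BR_i(s_{-i})\subseteq\Delta_i$ is the set of best responses of player $i$, and $\PBR_i(s_{-i})\subseteq S_i$ is the set of pure ones. We use two facts without comment. A strategy is a best response exactly if its support consists of pure best responses. Also, $\PBR_i(t_{-i})\subseteq\PBR_i(s_{-i})$ for all $t_{-i}$ close enough to $s_{-i}$. Objects belonging to a second game $G'$ carry a prime.

\begin{defn}
Let $G$ and $G'$ be games with the same players. A \emph{translation} between them consists of a relation ${\sim_i}\subseteq\Delta_i\times\Delta_i'$ for each player $i$, such that every strategy on either side is related to at least one strategy on the other side. We write $s\sim s'$ if $s_i\sim_i s_i'$ for all $i$. The translation is \emph{bijective} if each $\sim_i$ is the graph of a bijection.
\end{defn}

\begin{defn}
A translation \emph{preserves best responses} if for all $s\sim s'$ and all $i$,
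\[
s_i\in\BR_i(s_{-i})\iff s_i'\in\BR_i'(s_{-i}').
\]
It \emph{preserves Nash equilibria} if for all $s\sim s'$, the profile $s$ is a Nash equilibrium of $G$ exactly when $s'$ is one of $G'$.
\end{defn}

The first property implies the second. For the identity translation, they say that the games have the same best-response sets or the same Nash equilibria. Duplicating a pure strategy gives a translation that preserves best responses and is not bijective.

\section{A Decision Problem about Nash Equilibria}
\label{sec:dec}

For the identity translation, it is $\mathbf{co\text{-}NP}$-hard to decide whether two games have the same Nash equilibria \citep{Du08}. When the translation is not given, the problem becomes undecidable. This does not depend on admitting irregular translations.

\begin{thm}
\label{thm:undec}
There is an integer $m_3$ with the following property. Let $\approx$ be any relation between three-player games such that
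\begin{enumerate}
\item $G\approx G'$ whenever some translation by $C^\infty$-diffeomorphisms preserves Nash equilibria, and
\item $G\approx G'$ only if some translation preserves Nash equilibria.
\end{enumerate}
Then $\approx$ is undecidable, even on $6\times6\times m_3$ polymatrix games with rational payoffs.
\end{thm}

Appendix~\ref{app:undec} gives the proof. The mixed strategies of players 1 and 2 encode configurations of a counter machine, and player~3 checks its steps. A run of the machine then appears as a chain of equilibria. We build two games that differ in a real number carried along this chain. If the machine accepts, a diffeomorphism removes the difference. If it rejects, the first game has a finite pattern of equilibria that the second game lacks.

Thus no computable criterion describes Nash equivalence under translation. The rest of the paper is about best responses.

\section{Preliminaries on Game Transformations}
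\label{sec:prelim}

\subsection{Projective and Standard Translations}

\begin{defn}
A translation is \emph{projective} if for each player $j$ there is a nonnegative $m_j\times m_j'$ matrix $L_j$ without zero columns such that
\[
s_j\sim_j s_j'\iff s_j=L_js_j'/|L_js_j'|.
\]
It is \emph{standard} if there are bijections $\sigma_j:S_j'\to S_j$, weights $w_j:S_j'\to\R_{>0}$, numbers $\alpha_i>0$ and real functions $c_i$ such that it is projective with $L_je_k=w_j(k)e_{\sigma_j(k)}$, and
\begin{equation}
\label{eq:standard}
u_i'(k)=\alpha_i\Big(\prod_{j\ne i}w_j(k_j)\Big)\,u_i\big(\sigma_1(k_1),\dots,\sigma_N(k_N)\big)+c_i(k_{-i})
\end{equation}
for all players $i$ and all pure profiles $k$ of $G'$.
\end{defn}

With $\sigma_j=\mathrm{id}$ and $w_j\equiv1$, equation \eqref{eq:standard} is a PAT. Multiplication by a product of weights is among the scalings studied by \citet{APSV22}.

\begin{lemma}
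Standard translations preserve best responses.
\end{lemma}
\begin{proof}
Let $s\sim s'$. By \eqref{eq:standard}, the payoff $u_i'(k_i,s_{-i}')$ equals $\alpha_i\prod_{j\ne i}|L_js_j'|\cdot u_i(\sigma_i(k_i),s_{-i})$ plus a term independent of $k_i$. So $\sigma_i$ maps $\PBR_i'(s_{-i}')$ onto $\PBR_i(s_{-i})$. It also maps the support of $s_i'$ onto that of $s_i$.
\end{proof}

\begin{defn}
A game $G$ is \emph{rigid} if for every game $G'$, of any size, every bijective translation between $G$ and $G'$ that preserves best responses is standard.
\end{defn}

Let $\mathcal G(N,m)\cong\R^{Nm^N}$ be the space of $N$-player games with $m$ pure strategies per player. We may normalize $w_j(1)=1$ in \eqref{eq:standard}. The standard transforms of a game in $\mathcal G(N,m)$ therefore form a set of dimension at most $N(m^{N-1}+m)$. For $m\ge3$ this is a null set.

\subsection{Regularity, Twins and Walls}

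Let $G\in\mathcal G(N,m)$ with $N,m\ge3$. For $a,b\in S_i$ put
\[
f^i_{ab}(s_{-i})=u_i(a,s_{-i})-u_i(b,s_{-i}).
\]
For distinct players $i,j,l$, let all remaining players use their first pure strategy. Then $f^i_{ab}$ becomes a bilinear form $s_j^TM^{ijl}_{ab}s_l$. We omit superscripts when they are clear.

\begin{defn}
The game $G$ is \emph{regular} if for all distinct $i,j,l$:
\begin{enumerate}
\item[(R1)] $M_{ab}$ is invertible for $a\ne b$;
\item[(R2)] $M_{ad}M_{ab}^{-1}$ has $m$ distinct complex eigenvalues for distinct $a,b,d$;
\item[(R3)] $M_{21},\dots,M_{m1}$ are linearly independent.
\end{enumerate}
\end{defn}

Each requirement fails only on a proper algebraic subset of $\mathcal G(N,m)$, so almost every game is regular.

\begin{defn}
Two distinct strategies $x,\tilde x\in\Delta_j$ are \emph{twins} if replacing $x$ by $\tilde x$ in a profile never changes which of the $N$ players are playing a best response.
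\end{defn}

\begin{defn}
A pair $\{a,b\}\subseteq S_i$ with $a\neq b$ is a \emph{wall} if $\PBR_i(s_{-i})=\{a,b\}$ for some completely mixed $s_{-i}$. The \emph{wall graph} of player $i$ has vertex set $S_i$ and the walls as edges. It is \emph{$2$-connected} if deleting any one vertex leaves a connected graph.
\end{defn}

\section{Discussion of Restrictions}
\label{sec:disc}

Our classification assumes nothing about the second game beyond its having the same players and finitely many pure strategies. All other restrictions concern $G$.

The restriction to at least three players is necessary. The reason is the familiar combinatorial description of two-player games by labeled best-response regions \citep{vS02}.

\begin{prop}
\label{prop:two}
Two-player games of a given size fall into finitely many classes under bijective translations that preserve best responses. For $m\ge3$, the rigid games in $\mathcal G(2,m)$ form a null set. For two-player games it is decidable whether some translation preserves best responses, and whether some translation preserves Nash equilibria.
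\end{prop}
\begin{proof}
Let the \emph{type} of a mixed strategy consist of its support and the opponent's set of pure best responses to it. The types in a profile determine who is playing a best response. The strategies of one type form a convex set, so there are none, one, or continuum many of them. Two games in which these numbers agree for every type are related by type-preserving bijections. This partitions the games into finitely many semialgebraic sets of mutually equivalent games. Almost every game lies in a part of positive measure. In $\mathcal G(2,m)$ with $m\ge3$, such a game is not rigid, because its standard transforms form a null set.

The types that occur can be found by linear programming. A translation with either preservation property induces relations between types with the same property, and conversely. It therefore suffices to try all relations between the finite sets of types.
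\end{proof}

Regularity cannot simply be dropped. Consider the game in $\mathcal G(3,3)$ that pays everyone $1$ if all three players choose the same strategy, and $0$ otherwise. It has no twins, and its wall graphs are complete. Strategy $a$ earns $x_ay_a$ against $(x,y)$. Squaring all probabilities and renormalizing therefore preserves best responses, and this translation is not projective.

Finally, we require that all players of $G$ have the same number $m\ge3$ of strategies. Equal sizes make the matrices $M_{ab}$ square, and $m\ge3$ leaves room for two different indifference hyperplanes to meet inside a simplex. We make no claim for other sizes. In particular, the theorem of \citet{TC24} covers sizes that ours does not.

\section{Translations That Preserve Best Responses}
\label{sec:main}

\begin{thm}
\label{thm:main}
Let $N,m\ge3$, and let $G\in\mathcal G(N,m)$ be regular.
\begin{enumerate}
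\item[(a)] All best-response-preserving translations between $G$ and games of any size are projective if and only if $G$ has no twins.
\item[(b)] If $G$ has no twins and all its wall graphs are $2$-connected, then $G$ is rigid.
\item[(c)] Outside a null subset of $\mathcal G(N,m)$, the converse of (b) holds as well.
\end{enumerate}
\end{thm}

Proposition~\ref{prop:payoffs} below extends (b) to translations that are not bijective. The hypotheses of (b) hold in most large games, and in most large games they can be certified efficiently.

\begin{thm}
\label{thm:random}
There are constants $C,\gamma>0$ and, for all $N,m\ge3$, a nonempty open set $\mathcal C(N,m)\subseteq\mathcal G(N,m)$ with the following properties.
\begin{enumerate}
\item[(a)] Every game in $\mathcal C(N,m)$ is regular, has no twins and has $2$-connected wall graphs. In particular, it is rigid.
\item[(b)] A game with independent standard Gaussian payoffs lies in $\mathcal C(N,m)$ with probability at least $1-C\exp(-\gamma m^{N-2})$.
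\item[(c)] For rational games, membership in $\mathcal C(N,m)$ is decidable in polynomial time. Given $G\in\mathcal C(N,m)$ and any $G'$, one can decide in polynomial time whether a bijective translation between them preserves best responses. If so, it is unique and can be computed in polynomial time.
\end{enumerate}
\end{thm}

In contrast to Proposition~\ref{prop:two}, these games admit no countable taxonomy.

\begin{cor}
For $N,m\ge3$, the space $\mathcal G(N,m)$ has uncountably many classes under bijective translations that preserve best responses.
\end{cor}

Indeed, $\mathcal C(N,m)$ has positive measure, while the class of each of its members is a null set.

Theorem~\ref{thm:random} is proved in Appendix~\ref{app:random}. The rest of this section proves Theorem~\ref{thm:main}. Throughout, $N,m\ge3$ and $G\in\mathcal G(N,m)$ is regular. From the best-response relation we recover first the topology of the simplices, then their projective structure, and finally the payoffs.

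\subsection{Recovering the Topology}

Call $x\in\Delta_j$ \emph{dictating} if every player $i\ne j$ has a pure strategy $a_i$ that is a best response to all $s_{-i}$ with $s_j=x$. It suffices to check this when the players other than $i$ and $j$ use pure strategies. Hence the dictating strategies form a finite union of polytopes, one for each choice of $(a_i)_{i\ne j}$.

\begin{lemma}
\label{lem:twins}
If $G$ has no twins, then every player has only finitely many dictating strategies.
\end{lemma}
\begin{proof}
Otherwise one of the polytopes contains a segment. Let $x\ne\tilde x$ be inner points of the segment. They have the same support, so they are best responses to the same profiles. Now fix $i\ne j$, a strategy $b\in S_i$, and strategies of the remaining players. The function $f^i_{a_ib}$ is affine and nonnegative on the segment, so it vanishes at $x$ exactly if it vanishes at $\tilde x$. Thus player $i$ has the same best responses against both, and $x,\tilde x$ are twins.
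\end{proof}

Call $x\in\Delta_j$ \emph{special} if $x^TM^{ijl}_{ab}$ and $x^TM^{ijl}_{ad}$ are linearly dependent for some $i,l$ and distinct $a,b,d$. By (R1), such an $x$ is a left eigenvector of $M_{ad}M_{ab}^{-1}$. By (R2), there are only finitely many special strategies.

\begin{lemma}
\label{lem:tie}
Suppose $x\in\Delta_j$ is not dictating. Then there are distinct players $i,l\ne j$, a completely mixed $y\in\Delta_l$ and a profile $z$ of the remaining players such that
\begin{enumerate}
\item all bilinear forms $f^i_{ab}(\cdot,\cdot,z)$ with $a\ne b$ are nonsingular, and
\item $\PBR_i(x,y,z)$ has at least two elements, and exactly two if $x$ is not special.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $i\ne j$ who has no pure strategy that is a best response to all profiles containing $x$. Consider profiles $p$ of the players other than $i$ and $j$. By (R1), the payoffs $u_i(a,x,p)$, $a\in S_i$, are pairwise distinct for $p$ in a dense open set. The best response is not constant on this set, since otherwise it would be a best response everywhere by continuity.

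Pick two profiles in this set with different best responses, and pass from one to the other by changing one player's strategy at a time. After a small perturbation of the two profiles, all intermediate profiles lie in the set too. The best response changes at some step. This gives a player $l$, strategies $y_0,y_1\in\Delta_l$ and a profile $z$ such that $(x,y_0,z)$ and $(x,y_1,z)$ have different unique best responses. This persists under small changes of $y_0,y_1,z$.

The first conclusion holds for $z=(1,\dots,1)$. If $x$ is not special, then at that profile $f_{ab}(x,\cdot,z)$ and $f_{ad}(x,\cdot,z)$ are also linearly independent for all distinct $a,b,d$. These properties say that certain polynomials in $z$ do not vanish, so we can arrange them by perturbing our $z$. (For $N=3$ there is no $z$ to perturb.)

Take $y_0,y_1$ completely mixed. Some $y$ between them has at least two pure best responses. If $x$ is not special, the $y$ at which three strategies tie lie in finitely many affine subspaces of codimension two. We can then choose the segment $[y_0,y_1]$ to avoid them.
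\end{proof}

\emph{Until the end of Section~\ref{sec:proj}, assume that every player has only finitely many dictating strategies.} Let $E_j\subset\Delta_j$ be the finite set of strategies that are dictating or special. A \emph{cell} in $\Delta_j$ is a set
\[
\{x\in\Delta_j: a\in\PBR_i(x,p)\},
\]
where $i\ne j$, $a\in S_i$, and $p$ is a profile of the remaining players. Cells are closed and convex.

\begin{lemma}
\label{lem:sep}
For distinct $x,\tilde x\in\Delta_j$, some cell is a neighborhood of $x$ and does not contain $\tilde x$. In particular, $G$ has no twins.
\end{lemma}
\begin{proof}
We first show that $\PBR_i(x,p)$ and $\PBR_i(\tilde x,p)$ are disjoint for some $i\neq j$ and $p$. Suppose not. Then for all $i$ and $p$, some pure strategy is a best response along the whole segment $[x,\tilde x]$.

Choose $t\notin E_j$ on the segment. Lemma~\ref{lem:tie} gives $\PBR_i(t,y,z)=\{a,b\}$ with $f=f_{ab}(\cdot,\cdot,z)$ nonsingular. Near $(t,y)$, only $a$ and $b$ can be pure best responses. Take $\tilde t\ne t$ on the segment and close to $t$. The forms $f(t,\cdot)$ and $f(\tilde t,\cdot)$ are linearly independent, and the first vanishes at the completely mixed point $y$. So they have strictly opposite signs at some $\tilde y\in\Delta_l$ close to $y$. Then $(t,\tilde y,z)$ and $(\tilde t,\tilde y,z)$ have no common best response, a contradiction.

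Disjointness persists under small changes of $p$. By (R1) we may therefore assume that $\PBR_i(x,p)$ is a singleton $\{a\}$. The cell given by $i,a,p$ is as required.
\end{proof}

Now fix a game $G'$ and a translation between $G$ and $G'$ that preserves best responses.

\begin{lemma}
\label{lem:top}
Each $\sim_j$ is the graph of a continuous surjection $\pi_j:\Delta_j'\to\Delta_j$. Every point of $\Delta_j$ has arbitrarily small neighborhoods $V$ such that $V$ and $\pi_j^{-1}(V)$ are closed and convex. Every fiber of $\pi_j$ is convex and has empty interior.
\end{lemma}
\begin{proof}
Let $Z$ be the cell given by $i,a,p$. Choose $a'$ related to $a$ and $p'$ related to $p$; the strategy $a'$ may be mixed. The set $Z'=\{x':a'\in\BR_i'(x',p')\}$ is closed and convex. For $x\sim_jx'$ we have $x\in Z$ exactly if $x'\in Z'$. Cells separate points, so each $x'$ is related to only one $x=\pi_j(x')$. Moreover, $\pi_j^{-1}(Z)=Z'$. Fibers are intersections of such sets and hence convex.

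Let $O$ be an open neighborhood of $x$. By Lemma~\ref{lem:sep} and compactness of $\Delta_j\setminus O$, some finite intersection of cells is a neighborhood of $x$ contained in $O$. This gives the neighborhoods $V$.

For continuity, let $K\subseteq\Delta_j$ be closed and let $\pi_j(x')\notin K$. Cover $K$ by finitely many sets $V$ that avoid $\pi_j(x')$. The complement of the union of their preimages is an open neighborhood of $x'$ disjoint from $\pi_j^{-1}(K)$. So $\pi_j^{-1}(K)$ is closed.

Finally, fix $x\in\Delta_j$. There are $i\neq j$, a profile $p$ and $t\in\Delta_j$ with $\PBR_i(t,p)\subsetneq\PBR_i(x,p)$. Indeed, if $x$ is not dictating, take $p=(y,z)$ from Lemma~\ref{lem:tie}. By nonsingularity, a small move of $x$ breaks a tie. If $x$ is dictating, take a non-dictating $t$ close enough to $x$. Then some $a_i$ ceases to be a best response against one of the finitely many pure $p$.

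Choose $b\in\PBR_i(t,p)$ and $a\in\PBR_i(x,p)\setminus\PBR_i(t,p)$, and choose related $a',b',p'$. The linear form $u_i'(a',\cdot,p')-u_i'(b',\cdot,p')$ vanishes on the fiber of $x$ and is negative on the fiber of $t$. So the fiber of $x$ has empty interior.
\end{proof}

\subsection{Recovering the Probabilities}
\label{sec:proj}

The next lemma is the core of the proof. A tie of one player defines a hyperplane in the simplex of a second player, and a third player can move this hyperplane in every direction. The translation has to respect the whole family.

\begin{lemma}
\label{lem:local}
Let $x_*'\in\Delta_j'$ be completely mixed, with $x_*=\pi_j(x_*')\notin E_j$. Then there is a matrix $L$ such that $Lx'$ is a positive multiple of $\pi_j(x')$ for all $x'$ near $x_*'$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tie} to $x_*$, obtaining $\PBR_i(x_*,y_*,z)=\{a,b\}$ with $y_*\in\Delta_l$ completely mixed. Choose $a',b',z'$ related to $a,b,z$, and put
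\[
f=f^i_{ab}(\cdot,\cdot,z),\qquad f'=u_i'(a',\cdot,\cdot,z')-u_i'(b',\cdot,\cdot,z').
\]
Take neighborhoods $U$ of $x_*$ and $V$ of $y_*$ as in Lemma~\ref{lem:top}, so small that $\PBR_i(x,y,z)\subseteq\{a,b\}$ on $U\times V$. Let $U'=\pi_j^{-1}(U)$ and $V'=\pi_l^{-1}(V)$. For $y'\in V'$ define the linear forms
\[
F_{y'}=f'(\cdot,y')\ \text{ on }\R^{m_j'},\qquad g_{y'}=f(\cdot,\pi_l(y'))\ \text{ on }\R^m.
\]
On $U'\times V'$ at least one of $a',b'$ is a best response, and the sign of $f'$ tells which ones are. Hence
\begin{equation}
\label{eq:sign}
\sign F_{y'}(x')=\sign g_{y'}(\pi_j(x'))\qquad(x'\in U',\ y'\in V').
\end{equation}
The form $F_{y'}$ depends affinely on $y'$, and $g_{y'}$ depends continuously on $y'$. Since $f$ is nonsingular and $y_*$ is completely mixed, the positive multiples of the forms $g_{y'}$ fill a neighborhood of $g_*=f(\cdot,y_*)$.

Let $U^\circ$ be the interior of $U$ in the affine hull of $\Delta_j$. Say that two linear forms $g,\tilde g$ on $\R^m$ \emph{cross} if they are linearly independent and have a common zero in $U^\circ$. The positive multiples of points of $U^\circ$ form an open cone. So crossing is an open condition, and crossing forms have two properties:
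\begin{enumerate}
\item[(C1)] a form that vanishes at all their common zeros in $U^\circ$ lies in their span;
\item[(C2)] some $x\in U^\circ$ has $g(x)=0<\tilde g(x)$, and likewise with the roles exchanged.
\end{enumerate}

\paragraph{1. A basis of crossing forms.}
Let $y_*'$ be a preimage of $y_*$. By \eqref{eq:sign}, the form $F_{y_*'}$ is nonzero and vanishes at $x_*'$. As $x_*'$ is completely mixed, it takes both signs on $U'$. So $g_*$ takes both signs on $U$ and has a zero $x_1\in U^\circ$.

Since $m\ge3$, there is a form $\eta$, linearly independent of $g_*$, with $\eta(x_1)=0$. Choose its sign so that $\eta(x_*)\ge0$. Any two distinct forms $g_*+t\eta$ cross at $x_1$. For small $\delta>0$, consider
\[
g_*+\delta\eta,\quad g_*-\delta\eta,\quad g_*-2\delta\eta,\quad\dots,\quad g_*-(m-1)\delta\eta .
\]
They cross pairwise, and the first crosses every convex combination of the others. By compactness, these properties survive small perturbations. After perturbing and rescaling by positive factors, we obtain $y_0',\dots,y_{m-1}'\in V'$ whose forms $g_r=g_{y_r'}$ satisfy the following:
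\begin{itemize}
\item they are a basis of the dual of $\R^m$ and cross pairwise;
\item $g_0$ crosses every nonzero nonnegative combination of $g_1,\dots,g_{m-1}$;
\item $g_0(x_*)>0>g_r(x_*)$ for $r\ge1$.
\end{itemize}
Write $F_r=F_{y_r'}$. By \eqref{eq:sign}, we have $F_0>0>F_r$ near $x_*'$ for $r\ge1$.

\paragraph{2. Ratios determine ratios.}
Let $y',\tilde y'\in V'$ have crossing forms $g,\tilde g$, and let $F,\tilde F$ be their forms in $G'$. For $0<\theta<1$, the point $(1-\theta)y'+\theta\tilde y'$ lies in the convex set $V'$. Its form in $G'$ is $(1-\theta)F+\theta\tilde F$. Call its form in $G$ $g^\theta$. By \eqref{eq:sign} and surjectivity of $\pi_j$, the form $g^\theta$ vanishes at all common zeros of $g$ and $\tilde g$ in $U^\circ$. So (C1) gives
\begin{equation}
\label{eq:pencil}
g^\theta=A(\theta)\,g+B(\theta)\,\tilde g
\end{equation}
with continuous $A$ and $B$. Both are positive, by (C2) and \eqref{eq:sign}.

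Suppose $x'\in U'$ has $F(x')>0>\tilde F(x')$. Put $\rho=\tilde F(x')/F(x')$ and $\theta=1/(1-\rho)$. Then $(1-\theta)F+\theta\tilde F$ vanishes at $x'$, so $g^\theta$ vanishes at $\pi_j(x')$. Therefore
\begin{equation}
\label{eq:ratio}
\frac{\tilde g(\pi_j(x'))}{g(\pi_j(x'))}=h\Big(\frac{\tilde F(x')}{F(x')}\Big),
\qquad\text{where } h(\rho)=-\frac{A(1/(1-\rho))}{B(1/(1-\rho))}.
\end{equation}
The function $h$ is continuous on $(-\infty,0)$.

\paragraph{3. The ratio functions are locally affine.}
Let $h_r$ be the function in \eqref{eq:ratio} for the pair $y_0',y_r'$, and put $\rho_r=F_r/F_0$. Fix $r\ge1$. Since $m\ge3$, there is another index $q\ge1$. The midpoint of $y_r'$ and $y_q'$ has the form $(F_r+F_q)/2$ in $G'$. By \eqref{eq:pencil}, its form in $G$ is $Ag_r+Bg_q$ with constants $A,B>0$, and this form crosses $g_0$. Applying \eqref{eq:ratio} to $y_0'$ and the midpoint gives a function $\bar h$ with
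\begin{equation}
\label{eq:pexider}
A\,h_r(\rho_r)+B\,h_q(\rho_q)=\bar h\Big(\frac{\rho_r+\rho_q}{2}\Big)
\end{equation}
at all $x'$ near $x_*'$.

By (C1), each of $g_0,g_r,g_q$ is nonzero at some common zero of the other two in $U^\circ$. By \eqref{eq:sign}, the forms $F_0,F_r,F_q$ are then linearly independent. As $x_*'$ is completely mixed, the pairs $(\rho_r,\rho_q)$ in \eqref{eq:pexider} fill a neighborhood of their value $(\rho_r^*,\rho_q^*)$ at $x_*'$. Comparing the pairs $(\rho+\delta,\rho_q^*)$ and $(\rho,\rho_q^*+\delta)$ yields
\[
A\big(h_r(\rho+\delta)-h_r(\rho)\big)=B\big(h_q(\rho_q^*+\delta)-h_q(\rho_q^*)\big)
\]
for all $\rho$ near $\rho_r^*$ and all small $\delta$. The right side does not depend on $\rho$. So $h_r$ preserves midpoints on an interval around $\rho_r^*$. Being continuous, it is affine there, say $h_r(\rho)=\mu_r\rho+\nu_r$.

Define $L$ by $g_0\circ L=F_0$ and $g_r\circ L=\mu_rF_r+\nu_rF_0$ for $r\ge1$. By \eqref{eq:ratio}, for $x'$ near $x_*'$,
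\[
Lx'=\frac{F_0(x')}{g_0(\pi_j(x'))}\;\pi_j(x'),
\]
and the factor is positive.
\end{proof}

\begin{prop}
\label{prop:proj}
If $G$ is regular and every player has only finitely many dictating strategies, then every translation between $G$ and another game that preserves best responses is projective.
\end{prop}
\begin{proof}
Fix $j$. Let $O'$ be the set of completely mixed $x'\in\Delta_j'$ with $\pi_j(x')\notin E_j$. By Lemma~\ref{lem:top} it is open and dense.

It is also connected. The set $\Delta_j\setminus E_j$ is connected because $\dim\Delta_j\ge2$. Its preimage is connected because $\pi_j$ is a closed continuous surjection with connected fibers. Removing the boundary of $\Delta_j'$ does not disconnect this open set, since every point has small neighborhoods whose completely mixed part is nonempty and convex.

Lemma~\ref{lem:local} gives a matrix near each point of $O'$. Each of these matrices has rank at least two, since fibers have empty interior. Suppose $L$ and $\tilde L$ both work on a convex open set, so that $\tilde Lx'=\lambda(x')Lx'$ there with $\lambda>0$. If $Lx'$ and $Lx''$ are linearly independent, evaluating at the midpoint shows $\lambda(x')=\lambda(x'')$. Any two points can be compared in this way through a third. So $\tilde L$ is a positive multiple of $L$. By connectedness, one matrix $L_j$ works on all of $O'$.

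By continuity, $L_jx'=|L_jx'|\,\pi_j(x')$ and $|L_jx'|\ge0$ on all of $\Delta_j'$. Hence $L_j$ is nonnegative. Suppose $L_je_k=0$. Then $\pi_j((1-\theta)e_k+\theta x')=\pi_j(x')$ for all $x'\in O'$ and $0<\theta\le1$. Letting $\theta\to0$ shows that $\pi_j$ is constant on $O'$, which is impossible. So $L_j$ has no zero column.
\end{proof}

\subsection{Recovering the Payoffs}

The last step compares payoff differences wall by wall and then shows that the factors of proportionality agree. This idea goes back to \citet{Liu96} and \citet{MU04}.

\begin{prop}
\label{prop:payoffs}
Let $G$ be regular, with no twins and with $2$-connected wall graphs. Take any translation between $G$ and a game $G'$ that preserves best responses, and let $L_j$ be its matrices. Then every pure strategy of $G$ is related to a pure strategy of $G'$. There are numbers $\alpha_i>0$ and multilinear forms $c_i$ such that
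\begin{equation}
\label{eq:payoff}
u_i'(k,s_{-i}')=\alpha_i\,u_i\big(a,(L_js_j')_{j\ne i}\big)+c_i(s_{-i}')
\end{equation}
whenever $a\in S_i$ and $k\in S_i'$ are related. A pure strategy of $G'$ that is related to no pure strategy is never the only pure best response.
\end{prop}
\begin{proof}
The translation is projective by Lemma~\ref{lem:twins} and Proposition~\ref{prop:proj}. Each $a\in S_i$ has a preimage under $\pi_i$. The columns of $L_i$ are nonnegative and nonzero, so every pure strategy in the support of this preimage is also mapped to $a$. Choose one and call it $k_a$. In particular, every $L_j$ has rank $m$.

Fix $i$ and consider the multilinear forms
\[
f_{ab}'=u_i'(k_a,\cdot)-u_i'(k_b,\cdot),\qquad \hat f_{ab}(s_{-i}')=f_{ab}\big((L_js_j')_{j\ne i}\big).
\]
For $a\ne b$, the polynomial $\hat f_{ab}$ is irreducible. Indeed, a factorization of a multilinear form splits the opponents into two groups. Take $j$ and $l$ from different groups, and fix all other opponents at preimages of their first strategy. The resulting bilinear form would have rank at most one. But its matrix is a positive multiple of $L_j^TM_{ab}L_l$, which has rank $m$.

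Let $\{a,b\}$ be a wall, witnessed by a completely mixed $s_{-i}$. This profile has a completely mixed preimage, because for small $\varepsilon>0$ the positive vector $s_j-\varepsilon L_j\mathbf 1$ is a nonnegative combination of columns of $L_j$. As in \eqref{eq:sign}, the forms $f_{ab}'$ and $\hat f_{ab}$ have the same sign near this preimage. By homogeneity, this holds on a ball around it in $\prod_{j\ne i}\R^{m_j'}$.

The polynomial $\hat f_{ab}$ is nonzero and vanishes at the center of the ball. It has degree at most one in each variable, so it is harmonic and takes both signs on the ball. Its zero set therefore disconnects the ball. The common zero set of two coprime polynomials has codimension at least two and cannot do so. Hence $\hat f_{ab}$ divides $f_{ab}'$. Comparing degrees and signs gives $f_{ab}'=\lambda_{ab}\hat f_{ab}$ with $\lambda_{ab}>0$.

Let $a_1,\dots,a_n$ be a cycle in the wall graph, and let $\lambda_t$ be the factor of the edge $\{a_t,a_{t+1}\}$, with indices modulo $n$. The forms $f'_{a_ta_{t+1}}$ sum to zero, and the maps $L_j$ are onto. So
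\[
0=\sum_t\lambda_tM_{a_ta_{t+1}}=\sum_t(\lambda_t-\lambda_{t-1})M_{a_t1}.
\]
By (R3), the coefficients with $a_t\ne1$ vanish. The coefficients sum to zero, so they all vanish. In a $2$-connected graph any two edges lie on a common cycle. Thus all walls have the same factor $\alpha_i$. Summing along paths gives $f_{ab}'=\alpha_i\hat f_{ab}$ for all $a,b$, which is \eqref{eq:payoff} for $k=k_a$.

Let $k$ be another pure strategy related to $a$. Then $k$ and $k_a$ are both best responses on an open set next to a wall of $a$. So their payoffs agree identically. Finally, suppose $k$ is related to a strategy $x$ that is not pure. Whenever $k$ is a best response, so is $k_a$ for every $a$ in the support of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $G$ has no twins, apply Lemma~\ref{lem:twins} and Proposition~\ref{prop:proj}. If $G$ has twins, exchange them and fix all other strategies. This is a bijective translation between $G$ and itself that preserves best responses. It is discontinuous and hence not projective.

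(b) In Proposition~\ref{prop:payoffs}, $\pi_i$ maps the face spanned by the strategies $k_a$ onto $\Delta_i$. If $\pi_i$ is injective, there are therefore no other pure strategies. Put $\sigma_i(k_a)=a$ and $w_i(k)=|L_ie_k|$. Then \eqref{eq:payoff} becomes \eqref{eq:standard}.

(c) For fixed $i$ and $a\ne b$, the set $W$ of games in which $\{a,b\}$ is a wall of player $i$ is semialgebraic. So $\overline W\setminus W$ has dimension less than that of $\mathcal G(N,m)$ \citep[Section~2.8]{BCR98}. Exclude these finitely many null sets.

A game in which $a$ and $b$ are best responses to a common profile lies in $\overline W$. To see this, move to a nearby completely mixed profile and add suitable small constants to the payoffs of $a$ and $b$. In the remaining games, therefore, any two strategies that are ever best responses together form a wall.

Let $G$ be such a game, and suppose it is rigid. It has no twins, by the exchange in (a). Suppose that deleting a vertex $d$ splits the wall graph of player $i$ into nonempty sets $A$ and $B$ with no edge between them. Put $\mu_A=\max_{a\in A}f_{ad}$ and $\mu_B=\max_{b\in B}f_{bd}$. No profile has $\mu_A=\mu_B\ge0$. By compactness, $\mu_A$ and $\mu_B$ differ by at least some $\delta>0$ wherever both are nonnegative.

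Choose $\varepsilon>0$ with $\varepsilon\mu_A<\delta$ everywhere. For each $a\in A$, replace $u_i(a,\cdot)$ by $u_i(d,\cdot)+(1+\varepsilon)f_{ad}$. This changes neither the maximizers within $A$ nor which of $\mu_A,\mu_B,0$ are largest. So the identity translation preserves best responses. If it were standard, the $\sigma_j$ would be identities and the weights would be constant. All payoff differences of player $i$ would then be multiplied by the same factor. But the nonzero forms $f_{ad}$ and $f_{bd}$, for $a\in A$ and $b\in B$, are multiplied by $1+\varepsilon$ and by $1$. This contradicts rigidity.
\end{proof}

\section{Further Related Literature}
\label{sec:lit}

Best-response equivalence has mostly been studied for the identity translation. \citet{Liu96} characterizes it for two players. \citet{MU04} relate it to better-response equivalence and to PATs under genericity assumptions. \citet{ABWB26} use the type cones of certain polyhedra to describe the games that best-response feedback cannot distinguish from a generic game without weakly dominated actions. \citet{TC24} show that equality of best-response sets is $\mathbf{co\text{-}NP}$-hard to decide for three players. In these works the two games share their spaces of beliefs. The main new step here is to derive the correspondence between those spaces.

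\citet{Mer04} examines what ordinality should mean for solution concepts and gives an operational criterion for it. \citet{MGP23} reduce $2\times2$ games to fifteen classes on the basis of best responses. \citet{GGS11} study the complexity of game isomorphisms, including bijections of pure strategies that preserve pure equilibria. Theorem~\ref{thm:undec} concerns the analogous question for mixed strategies.

Equilibrium sets of three-player games are known to be very expressive \citep{Dat03}. Our construction also uses the simulation of machines by piecewise affine maps \citep{KCG94} and the idea of recording a history to make a computation reversible \citep{Ben73}.

Lemma~\ref{lem:local} is related to local forms of the fundamental theorem of projective geometry, which come from web geometry \citep{BB38,Shi95}. We gave a direct proof because our maps need not be injective and their domain has unknown dimension. Its last step is a Cauchy-type functional equation, as in the proof of \citet{TC24}. There the unknown function acts on payoffs, whereas here it acts on ratios of linear forms in the probabilities.

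\section{Conclusion}

We allowed a game transformation to change the strategy sets and to translate mixed strategies arbitrarily. For two players, the resulting equivalences are decidable and have finitely many classes in each size. For three players, Nash equivalence is undecidable. For $N\ge3$ players with $m\ge3$ strategies each, we characterized, up to a null set, the games whose bijective best-response-preserving translations are all standard. Most large games of this shape are among them. On those games, any such method of generating equivalent games amounts to renaming, reweighting and a PAT.

We leave open the classification for unequal strategy sets and for two strategies per player. We also do not know whether best-response equivalence under translation is decidable for all three-player games.

\appendix

\section{Proof for Section~\ref{sec:dec}}
\label{app:undec}

We prove Theorem~\ref{thm:undec}.

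\paragraph{The machine.}
There are two disjoint recursively enumerable sets that no decidable set separates \citep{Rog67}. Two-counter machines simulate Turing machines under a computable encoding of the input \citep{Min67}. We can therefore fix a deterministic two-counter machine for which no decidable set contains all accepted inputs and no rejected input. An input is a pair of initial counter values.

Let the states be $1,\dots,n$, with halting states $q_+$ (accept) and $q_-$ (reject). Every other state either has one transition, which increments a counter or does nothing, or it tests a counter. A test has one transition for the value zero and one that decrements a positive value. By inserting states, we ensure that no transition is a loop and that no two transitions have the same source and target. Number the transitions $e=1,\dots,J$.

Represent a configuration by $v=(q,z_1,z_2,h)$ in the box $B_q=\{q\}\times[0,1]^3$. Here $z_r=2^{-c}$ if counter $r$ has value $c$, and $h$ records the history. For a transition $e$ from $q$ to $\bar q$, define a domain $D_e\subseteq B_q$. It is given by $z_r=1$ for a zero branch and by $z_r\le\frac12$ for a decrement, and it is all of $B_q$ otherwise. Let $T_e$ be the invertible affine map of $\R^4$ that
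\begin{itemize}
\item adds $\bar q-q$ to the first coordinate,
\item halves $z_r$ for an increment and doubles it for a decrement, and
\item replaces $h$ by $(h+2e)/(2J+1)$.
\end{itemize}
The domains $D_e$ are compact and pairwise disjoint, and so are the images $T_e(D_e)\subseteq B_{\bar q}$. Given an input, let $v_0$ be its initial configuration with $h=0$. It lies in no image. Hence the points $v_0,v_1,\dots$ of the run are distinct.

\paragraph{The games.}
Players 1 and 2 have six pure strategies each. By a rational affine map, identify their simplex with a simplex in $\R^5$ whose interior in $\R^5$ contains $\Omega=[-3,n+1]\times[-1,2]^4$. Write its points as $(v,t)$, and let $*$ be one of its vertices. Put $y_{\rm start}=(-1,0,0,0,0)$ and $y_{\rm end}=(-2,0,0,0,0)$.

For $\tau\in\{\frac12,\frac34\}$, define the following \emph{pieces}, which are rational polytopes of pairs $(x,y)\in\Omega\times\Omega$:
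\begin{align*}
\text{copy}_q&=\{((v,t),(v,t)):v\in B_q,\ 0\le t\le1\},\\
\text{step}_e&=\{((T_ev,t),(v,t)):v\in D_e,\ 0\le t\le1\},\\
\text{start}&=\{((v_0,\tau),y_{\rm start})\},\\
\text{end}&=\{((v,\tfrac12),y_{\rm end}):v\in B_{q_-}\}.
\end{align*}
The pair $(x_1,y_1)$ of first coordinates is constant on each piece and differs between pieces. So $\ell=(n+3)x_1+y_1$ takes a different integer value $\ell_R$ on each piece $R$. Describe $R$ by rational affine inequalities $\varphi_{R,r}(x,y)\le0$, scaled so that $-\frac14\le\varphi_{R,r}\le\frac14$ on the product of the two simplices. The number of inequalities can be taken independent of the input.

In the game $G(\tau)$, player~3 has the following pure strategies:
\begin{itemize}
\item $a_R$ for each piece $R$, with payoff $P_R=2\ell_R\ell-\ell_R^2=\ell^2-(\ell-\ell_R)^2$;
\item $a_{R,r}$ for each inequality, with payoff $P_R+\varphi_{R,r}$;
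\item $\bot$, whose payoff is an affine function of $x$ that is below all other payoffs when $x\in\Omega$ and above them when $x=*$.
\end{itemize}
The last function exists because the probability of $*$ is bounded away from one on $\Omega$. Each of players 1 and 2 receives $1$ if she plays $*$ and player~3 plays a strategy that is not of the form $a_R$. Otherwise she receives $0$. The payoffs of player~3 are affine in $(x,y)$, so this is a polymatrix game. It is computable from the input, and its size $6\times6\times m_3$ is fixed.

We claim that its Nash equilibria are $(*,*,\bot)$ and the profiles $(x,y,a_R)$ with $(x,y)\in R$. Suppose player~3 gives positive probability to a strategy not of the form $a_R$. Then both others must play $*$, and $\bot$ is the only best response to that. This gives the equilibrium $(*,*,\bot)$.

Otherwise, players 1 and 2 are indifferent among all their strategies. Comparison with the strategies $a_{R,r}$ shows that $a_R$ can be a best response only if $(x,y)\in R$. The pieces are disjoint, so player~3 does not mix. Conversely, on $R$ we have $P_R\ge P_{\tilde R}+1$ for every other piece $\tilde R$, so $a_R$ is a best response. This proves the claim.

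\paragraph{Accepted inputs.}
Suppose the run $v_0,\dots,v_p$ accepts, using transitions $e_0,\dots,e_{p-1}$. Take a smooth $\beta_0:\R^4\to[0,1]$ with $\beta_0(v_0)=1$, and put $\beta_{r+1}=\beta_r\circ T_{e_r}^{-1}$. Choose the support of $\beta_0$ so small that
\begin{itemize}
\item the supports of $\beta_0,\dots,\beta_p$ are disjoint,
\item the support of $\beta_r$ lies within distance $\frac12$ of $v_r$, and
\item it meets a domain $D_e$ or an image $T_e(D_e)$ only if $v_r$ lies in that set.
\end{itemize}
Let $\beta=\sum_r\beta_r$. It vanishes on $B_{q_-}$.

We have $\beta(T_ev)=\beta(v)$ for all $v\in D_e$. Indeed, if $v$ is in the support of $\beta_r$, then $r<p$ and $e=e_r$, and the identity holds by definition. If $T_ev$ is in the support of $\beta_r$, then $r>0$ and $e=e_{r-1}$, so $v$ is in the support of $\beta_{r-1}$. In all other cases both sides vanish.

Choose a smooth function $\chi$ supported in $(0,1)$, with $\chi(\frac12)=\frac14$ and $\chi'>-1$. Then
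\[
\psi(v,t)=\big(v,\ t+\beta(v)\chi(t)\big)
\]
is a diffeomorphism of the simplex that is the identity outside $\Omega$. The map $\psi\times\psi$ sends every copy, step and end piece onto itself. It sends the start piece of $G(\frac12)$ to that of $G(\frac34)$. So $(\psi,\psi,\mathrm{id})$ preserves Nash equilibria, and $G(\frac12)\approx G(\frac34)$.

\paragraph{Rejected inputs.}
In any three-player game, call a mixed strategy $z$ of player~3 \emph{rectangular} if $(x,\tilde y,z)$ is an equilibrium whenever $(x,y,z)$ and $(\tilde x,\tilde y,z)$ are. A \emph{chain} is a finite sequence of equilibria in which consecutive members share the strategy of player~1 or that of player~2. Consider the following property.
\begin{quote}
(P) Some chain leads from $(x,y,z)$ to $(\tilde x,\tilde y,\tilde z)$, where $z$ and $\tilde z$ are rectangular and $(x,y,\tilde z)$ is not an equilibrium.
\end{quote}
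A translation that preserves Nash equilibria relates rectangular strategies only to rectangular strategies. Choosing one related strategy for each strategy in a chain therefore shows that it preserves (P).

In $G(\tau)$, the rectangular strategies that occur in equilibria are $\bot$, $a_{\rm start}$ and $a_{\rm end}$. No chain leaves $(*,*,\bot)$. So (P) holds exactly if a chain connects the start piece to the end piece.

Suppose the machine rejects. In $G(\frac12)$, following the run through alternating copy and step equilibria gives such a chain. In $G(\frac34)$, a chain from the start piece stays among the start equilibrium and the copy and step equilibria with $t=\frac34$. It never reaches the end piece, where $t=\frac12$. So no translation preserves Nash equilibria, and $G(\frac12)\not\approx G(\frac34)$.

A decision procedure for $\approx$ would thus separate the accepted inputs from the rejected ones, a contradiction. \qed

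\section{Remaining Proofs for Section~\ref{sec:main}}
\label{app:random}

We prove Theorem~\ref{thm:random}.

\paragraph{The class.}
An \emph{elementary segment} for player $i$ joins two pure profiles of her opponents that differ in one player's strategy. Call $\{a,b\}\subseteq S_i$ \emph{visible} if some elementary segment contains a point with $\PBR_i=\{a,b\}$ and $f_{ab}$ has strictly opposite signs at its endpoints. A visible pair is a wall. Indeed, $f_{ab}$ takes both signs in every small convex neighborhood of that point, so it vanishes at a completely mixed point of the neighborhood.

For a pure profile $k_{-i}$, consider the vector $(u_i(a,k_{-i}))_{a\in S_i}$. Its \emph{spread} is its largest entry minus its smallest. If the spread is positive, sort the vector and rescale it affinely to have minimum $0$ and maximum $1$. Call the result the \emph{signature} of $k_{-i}$.

Let $\mathcal C(N,m)$ consist of the games such that
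\begin{enumerate}
\item the game is regular;
\item for each player, all spreads are positive and all signatures are distinct;
\item no strategy is dictating;
\item for each player, the visible pairs form a $2$-connected graph on $S_i$.
\end{enumerate}
All four conditions are open, the third by compactness of the simplices. Since $m\ge3$, the first two hold almost everywhere.

Consider the game in which player $i$ earns $1$ if she matches player $i+1$ (modulo $N$), and $0$ otherwise. All pairs are visible. No strategy of player $j$ is dictating, because player $j+1$ still has to match player $j+2\ne j$. Almost every small perturbation of this game lies in $\mathcal C(N,m)$, which is therefore nonempty. Part (a) follows from Lemma~\ref{lem:sep} and Theorem~\ref{thm:main}(b).

\paragraph{Dictating strategies are unlikely.}
Fix $j$ and pure strategies $(a_i)_{i\ne j}$. A \emph{situation} $\kappa$ consists of a player $i\ne j$ and a pure profile $k$ of the players other than $i$ and $j$. There are $K=(N-1)m^{N-2}$ situations. The payoff vectors $u_i(b,\cdot,k)\in\R^m$, over all situations and all $b\in S_i$, are independent standard Gaussian vectors.

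The polytope of strategies $x\in\Delta_j$ that dictate $(a_i)_{i\ne j}$ is given by $|x|=1$ and by $K(m-1)+m\le Km$ inequalities. If it is nonempty, it has a vertex. That vertex is the unique solution of $|x|=1$ and of $m-1$ of the inequalities, taken as equations.

Fix a choice of $m-1$ inequalities, and let $t_\kappa$ of them belong to situation $\kappa$. Condition on the differences of payoff vectors that occur in them. We may assume that the equations have a unique solution $x$, which is now fixed. In situation $\kappa$, strategy $a_i$ ties at $x$ with $t_\kappa$ chosen strategies. The average of these $t_\kappa+1$ payoff vectors is independent of their differences. So their common payoff is a centered Gaussian with variance $\|x\|_2^2/(t_\kappa+1)$. The other $r=m-1-t_\kappa$ payoffs are centered Gaussians with variance $\|x\|_2^2$, and all these variables are independent.

Let $Z$ be standard Gaussian with distribution function $\Phi$. The conditional probability that $a_i$ is a best response in situation $\kappa$ is
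\[
\mathbb E\Big[\Phi\big(Z/\sqrt{t_\kappa+1}\big)^r\Big]\le\mathbb E\big[\Phi(Z)^r\big]=\frac1{m-t_\kappa}.
\]
The inequality holds because $\Phi(v)^r+\Phi(-v)^r$ is nondecreasing for $v\ge0$. The situations are conditionally independent, and
\[
\prod_\kappa(m-t_\kappa)\ge m^K\Big(1-\sum_\kappa t_\kappa/m\Big)\ge m^{K-1}.
\]
By a union bound, some strategy is dictating with probability at most
\[
Nm^{N-1}\binom{Km}{m-1}m^{1-K}\le Nm^N(eK)^m\,m^{-K}.
\]
For $N=3$ this equals $3m^3(2e/m)^m$. For $N\ge4$ we have $m\le\sqrt K$ and $N=O(\log K)$, so its logarithm is at most $O(\sqrt K\log K)-K$. In both cases the probability is $O(\exp(-m^{N-2}))$.

\paragraph{The visible pairs are likely to be $2$-connected.}
Fix a player $i$ and two of her opponents. Fixing pure strategies for the other opponents leaves an $m\times m$ grid of pure profiles. There are $m^{N-3}$ such grids, with independent payoffs. Let $p_m$ be the probability that the pairs visible on elementary segments within one grid do not form a $2$-connected graph on $S_i$.

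Almost surely there are no ties at pure profiles and no three-way ties on elementary segments. Every change of best response along such a segment then gives a visible pair.

For each $d\in S_i$ fix some $b\ne d$, and let $P$ be the set of grid points at which $b$ pays more than $d$. Points belong to $P$ independently with probability $\frac12$. Two given rows have no column in which both meet $P$ with probability $(3/4)^m$. For $a\ne d$, a given point lies in $P$ and has best response $a$ with probability at least $1/(2m)$. So no point does with probability at most $e^{-m/2}$.

If none of these failures occurs, then $P$ is connected by elementary segments, and every $a\ne d$ is the best response somewhere in $P$. On these segments $b$ pays more than $d$. Walking along them shows that the visible graph without $d$ is connected. Hence
\[
p_m\le m^3(3/4)^m+m^2e^{-m/2}.
\]
Also $p_m<1$ for every $m\ge3$, because all pairs are visible for payoffs close to those of matching one of the two opponents. So $p_m\le e^{-\gamma_0m}$ for a constant $\gamma_0>0$ and all $m\ge3$.

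One good grid per player suffices. Condition~4 therefore fails with probability at most $N\exp(-\gamma_0m^{N-2})$. Since $N\le2+\log_3(m^{N-2})$, part (b) follows.

\paragraph{The algorithms.}
Condition~1 is checked by computing ranks and discriminants, and condition~2 by sorting. Condition~3 takes $Nm^{N-1}$ linear programs. For condition~4, inspect every elementary segment and every pair. All of this takes time polynomial in the size of the payoff table.

Now let $G\in\mathcal C(N,m)$ and let $G'$ be given. By rigidity, we only have to decide whether \eqref{eq:standard} has a solution. Reject unless $G'\in\mathcal G(N,m)$ and all its spreads are positive.

Under \eqref{eq:standard}, a profile $k_{-i}$ of $G'$ has the same signature as the profile $(\sigma_j(k_j))_{j\ne i}$ of $G$. By condition~2, this leaves at most one candidate for the bijections $\sigma_j$. The ratio of the spreads of these two profiles must be $\alpha_i\prod_{j\ne i}w_j(k_j)$. With the normalization $w_j(1)=1$, these ratios determine all $\alpha_i$ and $w_j$ as rational numbers. Any one strategy of player $i$ then determines $c_i$. It remains to check \eqref{eq:standard} for this single candidate. This proves part (c). \qed

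\end{document}
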